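# Spontaneous Signalling and the Mean Field Limit of Aggregative LQG Games with a Delayed Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field game theory assumes that an agent who barely moves the population mean has no reason to try to move it. We show that this can fail when the population observes a statistic of itself. We study an $N$-agent aggregative LQG game with two decoupled coordinates. Agents track or avoid the mean of the first, with a gain of modulus at most one, without knowing its initial value. They receive one delayed, possibly distorted, report of the mean of the second. The mean field equilibrium is unique and ignores the report. Yet above an explicit threshold there are exact Nash equilibria, for all large $N$, that stay at a distance of order one from it, because agents encode private information in the $N^{-1/2}$ fluctuations of the report. When the distortion is at least of order $N^{-1/2}$, every limit of Nash equilibria, linear or not, solves a mean field system with one additional equation for the information carried by the report. If the initial states are also weakly correlated, we find all the limits. This gives a necessary and sufficient condition on delay and distortion for all Nash equilibria to converge to the mean field equilibrium.

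## 1. Introduction

Large populations are often steered by statistics that they themselves produce. Mean field games (MFGs) handle this loop by letting each agent treat such statistics as beyond its influence (Huang et al., 2007; Lasry and Lions, 2007). When all states are observed, convergence theorems justify the simplification on finite horizons (Cardaliaguet et al., 2019; Lacker, 2020; Lacker and Le Flem, 2023). The counterexample of Cardaliaguet and Rainer (2020) relies on an infinite horizon and on the punishment of observed deviations.

Less is known about convergence under partial observation. Limit models have been developed for noisy individual states (Şen and Caines, 2019), an unknown population distribution (Bertucci, 2022), private learning of a common parameter (Shmaya and Ziliotto, 2024) and signals shaped by the population (Souganidis et al., 2026). In these models no agent acts in order to change what the others learn. For finitely many players, Babichenko (2026) isolates that motive in LQG games and notes its absence from mean field models.

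Our starting point is the work of Rajabali, Malhamé and Bolouki (2026) on a finite LQG population whose empirical mean is sampled and revealed with a delay. They obtain equilibria by assuming that agents discard private information when predicting the mean. Their long-term question is whether mean field equilibria still emerge when aggregate statistics are delayed and distorted. They also suggest that competing agents may have reasons to pool what they know.

In this paper we address both points in a two-dimensional version of their game, in which only one component of the mean is reported and agents use all their information. The reported component is predictable up to an error of order $N^{-1/2}$. Suppose that the population reacts to this error. One agent then has an influence of order $N^{-1/2}$, and with quadratic costs it makes an effort of the same order. The average of these efforts is as large as the error itself, so the reaction can be justified.

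This balance has precedents in economics. It occurs in costly information acquisition by voters (Martinelli, 2006) and in quadratic voting (Lalley and Weyl, 2018). Crowds that signal to a decision maker are studied by Lohmann (1993), Battaglini (2017), and Ekmekci and Lauermann (2019). Levine and Pesendorfer (1995) and Fudenberg et al. (1998) showed that enough observation noise makes small players negligible, and our condition $\sqrt N\delta_N\to\infty$ is of their type. Here every agent is both sender and receiver, and individual noises are nondegenerate. To our knowledge, the resulting limit equation and its classification are new.

**Contributions.** For the game of Section 2, we obtain the following.

1. *Failure of the mean field limit.* Above an explicit threshold, exact Nash equilibria stay away from the unique MFG equilibrium (Theorem 2). This covers Lasry–Lions monotone costs and undistorted reports, including periodic ones.
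2. *The limit equation.* If the distortion is at least of order $N^{-1/2}$, every limit of Nash equilibria is an MFG equilibrium with an additional public signal, and that signal solves a *signalling equation* (Theorem 1). No linearity, symmetry or regularity of strategies is assumed.
3. *Onset of mean field equilibria.* Under the same condition, a long enough delay or a large enough distortion forces all equilibria to converge to the MFG equilibrium. For weakly correlated initial states, the threshold is exact and all limits are identified (Theorem 3).
4. *Performance analysis.* For crowd following with unit gain, signalling lowers every agent's cost by an amount that persists in the limit.

Section 2 defines the game and Section 3 introduces the signalling equation. Section 4 contains the three theorems. Section 5 compares costs, Section 6 gives an example, and Section 7 concludes.

## 2. Definition of the Game

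Agent $i\in\{1,\dots,N\}$ controls two scalar states,

$$
\begin{aligned}
dx_i&=(ax_i+bu_i)\,dt+\sigma\,dw_i, & x_i(0)&=\xi_i,\\
dz_i&=(a'z_i+b'u_i')\,dt+\sigma'dw_i', & z_i(0)&=0 .
\end{aligned}\tag{1}
$$

The initial states are scattered around an unobserved centre $\theta\sim\mathcal N(0,1)$, with $\xi_i-\theta\sim\mathcal N(0,(1-\gamma)/\gamma)$. Thus $\gamma\in(0,1)$ is the correlation between two initial states. The centre, the differences $\xi_i-\theta$, the Wiener processes and a further variable $\nu\sim\mathcal N(0,1)$ are independent.

Writing $\bar x^N,\bar z^N$ for the empirical means, the cost of agent $i$ is

$$
J_i=\mathbb E\Big[\int_0^T\!\big(q(x_i-\Gamma\bar x^N)^2+ru_i^2+q'z_i^2+r'u_i'^2\big)dt+h\big(x_i(T)-\Gamma\bar x^N(T)\big)^2+h'z_i(T)^2\Big].\tag{2}
$$

The report

$$
y=\bar z^N(t_1)+\delta_N\nu \tag{3}
$$

becomes public at time $\tau$, where $0<t_1\le\tau<T$. Its delay is $\tau-t_1$ and its distortion is $\delta_N\ge0$.

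**Assumption 1** (in force throughout). We have $b,b',\sigma,\sigma',r,r'>0$, $\;q,h,q',h'\ge0$, $\;q+h>0$ and $0<|\Gamma|\le1$. The sequence $\sqrt N\delta_N$ has a limit in $[0,\infty]$.

An agent can recover its own noises from its states and controls. We therefore put $\omega_i=(\xi_i,w_i,w_i')$ and let $\mathcal F^i_t$ be generated by $\omega_i$ up to time $t$, together with $y$ if $t\ge\tau$.

**Definition 1.** A strategy is a measurable rule that gives $(u_i(t),u_i'(t))$ as a function of this information and has square integrable paths. A profile is a Nash equilibrium if all costs are finite and no agent can lower its cost by changing its own rule.

**Remark 1.** The case $\Gamma>0$ describes crowd following. The case $\Gamma<0$ describes congestion avoidance and is Lasry–Lions monotone. A distortion of order $N^{-1/2}$ arises when the report averages individual readings with independent Gaussian errors. The coordinate $z_i$ enters no other agent's cost, and $\theta$ does not enter its dynamics.

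## 3. Reduced Equations and the Signalling Equation

### 3.1 Completion of squares

Let $p$ solve $\dot p=-2ap+b^2p^2/r-q$ with $p(T)=h$. Put $\phi(t,s)=\exp\int_s^t(a-b^2p/r)$ and $\phi_0=\phi(\cdot,0)$. Let $\mathcal H$ be the Hilbert space of paths with inner product

$$\langle x,\tilde x\rangle=\int_0^Tq\,x\tilde x\,dt+h\,x(T)\tilde x(T).$$

We also use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ in $L^2[0,T]$. In terms of $f_i=\sqrt r\,(u_i+bpx_i/r)$,

$$
x_i=\phi_0\xi_i+x_i^w+\Phi f_i,\qquad(\Phi f)(t)=\frac b{\sqrt r}\int_0^t\phi(t,s)f(s)\,ds,\tag{4}
$$

where $x_i^w(t)=\sigma\int_0^t\phi(t,s)\,dw_i(s)$.

By Itô's formula, $\mathbb E(|x_i|^2+r|u_i|^2)$ equals $\mathbb E|f_i|^2$ plus a constant. With zero noise and zero initial state, this reads $|\Phi f|^2+r|u|^2=|f|^2$. In that case we also have $|\Phi f|\le C|u|$, so the operator $\Phi:L^2[0,T]\to\mathcal H$ satisfies $\|\Phi\|<1$.

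Define $p'$ and $\phi'$ in the same way for the second coordinate. Write $\sigma'\phi'(t_1,\cdot)=\varsigma\psi$ on $[0,t_1]$, where $\varsigma>0$ and $\int_0^{t_1}\psi^2=1$, and set $\psi=0$ after $t_1$. Put

$$
c=\frac{r'\sigma'^2}{b'^2},\qquad\rho_N=\frac{\sqrt N\delta_N}{\varsigma},\qquad\kappa_N=\frac1{c(1+\rho_N^2)},\qquad s_N=\frac{\rho_N}{\sqrt{1+\rho_N^2}} .
$$

Let $\rho\in[0,\infty]$ and $\kappa\in[0,1/c]$ be the limits of $\rho_N$ and $\kappa_N$. Define the rescaled effort $\eta_i$ by

$$
\frac{b'}{\sigma'}\Big(u_i'+\frac{b'p'}{r'}z_i\Big)=\sqrt{\frac{1+\rho_N^2}{N}}\;\eta_i .
$$

The rules for $(u_i,u_i')$ and for $(f_i,\eta_i)$ determine each other, so we use the latter as strategies. The normalized report $S_N=\sqrt N\,y/(\varsigma\sqrt{1+\rho_N^2})$ is

$$
S_N=Z_N+\frac1N\sum_j\int_0^{t_1}\psi\eta_j\,dt,\qquad Z_N=\sqrt{\frac{1-s_N^2}{N}}\sum_j\int_0^{t_1}\psi\,dw_j'+s_N\nu ,\tag{5}
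$$

and $Z_N$ is standard normal. For square integrable profiles, the cost becomes

$$
J_i=J_*+\mathbb E\,\ell_i+\frac{\mathbb E|\eta_i|^2}{N\kappa_N},\qquad\ell_i=|f_i|^2-2\Gamma\langle x_i,\bar x^N\rangle+\Gamma^2|\bar x^N|^2,\tag{6}
$$

where $J_*$ depends neither on $N$ nor on the strategies.

For a random variable, $\|\cdot\|_n$ is the $L^n$ norm. For a process $F$, $\|F\|_n$ is the norm $|\cdot|$ of the function $t\mapsto\|F(t)\|_n$. If $n\ge2$, it bounds $(\mathbb E|F|^n)^{1/n}$ by Minkowski's inequality. Finally, let $(\Pi_iF)(t)=\mathbb E[F(t)\mid\mathcal F_t^i]$.

**Lemma 1.** *Let $N$ be large, and fix any square integrable $\eta_1,\dots,\eta_N$. Square integrable controls $f_1,\dots,f_N$ are best responses to one another if and only if*

$$
f_i=\Gamma\,\Pi_i\Phi^*\big[(1-\Gamma/N)\,\bar x^N+x_i/N\big],\qquad i=1,\dots,N.\tag{7}
$$

*For every $n\ge2$, the right side is a contraction in the norm $\max_i\|f_i\|_n$, uniformly in $N$ and the $\eta_j$. Hence (7) has a unique solution, and it satisfies $\|f_i\|_n+\|x_i\|_n\le C_n$.*

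*Proof.* A change of $f_i$ does not affect the report, and (2) is convex in $f_i$. Its first-order condition is (7).

The operators $\Phi$ and $\Phi^*$ have nonnegative kernels, so their norms for $\|\cdot\|_n$ are at most $\|\Phi\|$. Conditional expectations do not increase $\|\cdot\|_n$. The Lipschitz constant is therefore at most $(1+2/N)\|\Phi\|^2$, which is bounded away from one for large $N$. ∎

### 3.2 The limit system

Let $(\theta,\xi)$ have the law of $(\theta,\xi_i)$, and let $Z$ be an independent standard normal variable. A *code* is a function $g$ with $\mathbb E\,g(\theta)^2<\infty$. It defines the public signal $S=g(\theta)+Z$. Let $\Pi$ condition on $\xi$ before $\tau$ and on $(\xi,S)$ from $\tau$ on.

If $S$ is treated as exogenous, the MFG equations for the control $f$ and the mean $m$ are

$$
f=\Gamma\,\Pi\Phi^*m,\qquad m=\phi_0\theta+\Phi\,\mathbb E[f\mid\theta,S].\tag{8}
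$$

Linear systems of this kind are familiar from Radner (1962) and Morris and Shin (2002). As in Lemma 1, (8) is a contraction. Its unique solution $(f^g,m^g)$ satisfies

$$
\|f^g\|_n+\|m^g\|_n\le C_n\quad\text{uniformly in }g,\gamma,\tau.\tag{9}
$$

Put

$$\ell^g=|f^g|^2-2\Gamma\langle\phi_0\xi+\Phi f^g,m^g\rangle+\Gamma^2|m^g|^2,\qquad J^g=J_*+\mathbb E\,\ell^g .$$

Adding a constant to $g$ leaves the random variables $f^g$, $m^g$ and $\ell^g$ unchanged.

In the usual MFG an agent takes the report as given, so it makes no effort to move it. The report is then independent of $\theta$. Thus *the MFG equilibrium is unique and corresponds to $g=0$*.

**Definition 2.** Let $\mathcal PX=\mathbb E\big[\mathbb E[X\mid\xi]\,\big|\,\theta\big]$. The *signalling equation* for the code $g$ is

$$
g(\theta)=-\frac\kappa2\,\mathcal P\big[\ell^gZ\big].\tag{10}
$$

By Gaussian integration by parts, $-\mathbb E[\ell^gZ\mid\xi]$ is the marginal gain that an agent with initial state $\xi$ expects from raising the signal. Equation (10) says that the code is proportional to the population average of this gain.

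### 3.3 Linear codes

Define the following positive semidefinite operators on $\mathcal H$:

$$
K_-=\Phi\mathbf 1_{[0,\tau)}\Phi^*,\qquad K_+=\Phi\mathbf 1_{[\tau,T]}\Phi^*,\qquad D=(I-\Gamma K_+)^{-1}K_+ .
$$

For $g(\theta)=\lambda\theta$ we have $\mathbb E[\theta\mid\xi,S]=\gamma\pi\xi+\beta S$, where

$$\pi=\frac1{1+(1-\gamma)\lambda^2},\qquad\beta=(1-\gamma)\pi\lambda .$$

**Proposition 1.** *For $g(\theta)=\lambda\theta$, the solution of (8) has the form $f=F_1\xi+F_2S$, $\;m=A_\lambda\theta+B_\lambda S$, where*

$$
A_\lambda=\big(I-\Gamma\gamma\,[K_-+\Gamma(1-\pi)K_-D+\pi K_+]\big)^{-1}\phi_0,\qquad B_\lambda=\Gamma\beta DA_\lambda.\tag{11}
$$

*The right side of (10) equals $\kappa\lambda\Psi(\lambda)\theta$, with*

$$
\Psi(\lambda)=\Gamma^2(1-\gamma)\pi\Big[(1-\Gamma\gamma)\langle A_\lambda,DA_\lambda\rangle+\gamma\Gamma(1-\Gamma)(1-\pi)|DA_\lambda|^2\Big].\tag{12}
$$

*The function $\Psi$ is even, continuous and vanishes at infinity. Its value at zero,*

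$$
\Lambda(\tau)=\Gamma^2(1-\gamma)(1-\Gamma\gamma)\langle A_0,DA_0\rangle,\qquad A_0=(I-\Gamma\gamma\Phi\Phi^*)^{-1}\phi_0,\tag{13}
$$

*is positive, continuous and nonincreasing in $\tau$, and tends to zero as $\tau\to T$.*

The calculation is in Appendix A. In particular, the mean in the MFG equilibrium is $A_0\theta$.

## 4. Equilibrium Analysis for Large Populations

### 4.1 Limits of arbitrary Nash equilibria

**Theorem 1.** *Let $\rho\in(0,\infty]$. Every sequence of Nash equilibria with $N\to\infty$ has a subsequence along which*

$$
(\theta,S_N,\bar x^N)\to(\theta,\,g(\theta)+Z,\,m^g)\ \text{ in law on }\mathbb R^2\times\mathcal H,\qquad\max_i|J_i-J^g|\to0,
$$

*where $g$ solves the signalling equation (10).*

*Proof.* Take $N$ large, so that $s_N$ is bounded away from zero. The equilibrium controls satisfy (7) and the bounds of Lemma 1.

Let $\omega$ collect all the random inputs other than $\nu$. If $R,R'$ are functions of $\omega$, if $F$ is measurable with $|F(\omega,s)|\le\bar F(\omega)$, and if $j\in\{0,1\}$, then

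$$
\Big|\mathbb E\big[\big(F(\omega,R+s_N\nu)-F(\omega,R'+s_N\nu)\big)\nu^j\,\big|\,\omega\big]\Big|\le C\bar F\,|R-R'|.\tag{14}
$$

Indeed, the two terms integrate $F(\omega,\cdot)$ against translates of the same kernel, and $u^je^{-u^2/2}$ has an integrable derivative.

*Step 1: the equilibrium effort.* Effort after $t_1$ is costly and has no other effect, so it vanishes. Replace $\eta_i$ by $\eta_i+\varepsilon\zeta$, with $\zeta$ bounded, adapted and supported in $[0,t_1)$, and keep all the rules $f_j$.

Given $\omega$, the report is translated by $s_N\vartheta$, where $\vartheta=\varepsilon(Ns_N)^{-1}\int\psi\zeta$ is bounded. So $\mathbb E\,\ell_i$ becomes $\mathbb E[\ell_ie^{\vartheta\nu-\vartheta^2/2}]$. By Lemma 1, the new profile is square integrable and this expression is differentiable in $\varepsilon$. Optimality in (6) gives

$$
\eta_i(t)=-\frac{\kappa_N}{2s_N}\,\psi(t)\,\mathbb E[\ell_i\nu\mid\mathcal F_t^i],\qquad t<t_1.\tag{15}
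$$

*Step 2: the code.* The variables $Y_i=\int\psi\eta_i$ are bounded in $L^2$. Each is a function of $\omega_i$, so they are independent given $\theta$, and $\mathbb E[Y_i\mid\theta,\xi_i]=\mathbb E[Y_i\mid\xi_i]$. Hence $N^{-1}\sum_iY_i=g_N(\theta)+O(N^{-1/2})$ in $L^2$, where

$$
g_N(\theta)=-\frac{\kappa_N}{2s_NN}\sum_i\mathbb E\big[\mathbb E[\ell_i\nu\mid\xi_i]\,\big|\,\theta\big].\tag{16}
$$

Thus $g_N=\mathbb E[G_N(\xi)\mid\theta]$ for a sequence $G_N$ bounded in $L^2$. This conditional expectation multiplies the $j$th Hermite coefficient by $\gamma^{j/2}$, so it is a compact operator. Along a subsequence, $g_N$ therefore converges in $L^2$ to a code $g$.

Put $\hat S=g(\theta)+Z_N$. Let $\hat S^i$ be the same variable with $w_i'$ replaced by an independent copy, which we include in $\omega$. Then

$$\|S_N-\hat S\|_2+\max_i\|S_N-\hat S^i\|_2\to0 .$$

All three variables have the form $R(\omega)+s_N\nu$, so (14) allows us to exchange them inside expectations.

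*Step 3: the controls.* Let $\tilde m(\theta,S)$ be $m^g$ truncated pointwise at the levels $\pm M$, and let $\tilde f(\xi,S)=\Gamma\Pi\Phi^*\tilde m$. Both are bounded, and $e_M=\|\tilde m-m^g\|_2\to0$ as $M\to\infty$. Define

$$\tilde m_N=\tilde m(\theta,S_N),\qquad\tilde f_i=\tilde f(\xi_i,S_N),$$

and let $\tilde x_i$ be the state (4) driven by $\tilde f_i$. We claim that

$$
\limsup_N\Big\|\frac1N\sum_j\tilde x_j-\tilde m_N\Big\|_2\le2e_M,\qquad\max_i\|\Gamma\Pi_i\Phi^*\tilde m_N-\tilde f_i\|_2\to0.\tag{17}
$$

For the first claim, apply (14) to the squared norm, with envelope $C_M(1+|N^{-1}\sum_j(\phi_0\xi_j+x_j^w)|^2)$, to replace $S_N$ by $\hat S$. Given $(\theta,\hat S)$, the pairs $(\xi_j,w_j)$ are independent and identically distributed. By the law of large numbers, the norm tends to $\|\phi_0\theta+\Phi\mathbb E[\tilde f\mid\theta,S]-\tilde m\|_2$. By (8), this is at most $2e_M$.

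For the second claim, write the difference as a bounded nonanticipative function $\Delta_i(\omega_i,S_N)$. Then

$$
\|\Delta_i\|_2^2=\mathbb E\big\langle\Gamma\Phi^*\tilde m(\theta,S_N)-\tilde f(\xi_i,S_N),\,\Delta_i(\omega_i,S_N)\big\rangle .
$$

By (14), replacing $S_N$ with $\hat S^i$ changes the right side by $o(1)$, uniformly in $i$. The triple $(\theta,\xi_i,\hat S^i)$ has the law of $(\theta,\xi,S)$ and is independent of $(w_i,w_i')$. After the replacement, the expectation is therefore zero by the definition of $\tilde f$. This proves (17).

By (17), the controls $\tilde f_i$ solve (7) up to an error $2e_M+o(1)$. The contraction property yields

$$
\limsup_N\Big(\max_i\|f_i-\tilde f_i\|_2+\|\bar x^N-\tilde m_N\|_2\Big)\le Ce_M.\tag{18}
$$

By (14), $(\theta,S_N)$ converges to $(\theta,S)$ in total variation. Together with (18), letting $M\to\infty$ proves the convergence in law.

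*Step 4: the equation and the costs.* Let $\tilde\ell_i$ be $\ell_i$ with $(\tilde f_i,\tilde x_i,\tilde m_N)$ in place of $(f_i,x_i,\bar x^N)$. Let $\tilde\ell$ be $\ell^g$ with $(\tilde f,\tilde m)$ in place of $(f^g,m^g)$.

By (14) and (9), the fourth moments of $|\tilde f_i|$ and $|\tilde m_N|$ have limits bounded independently of $M$. Hölder's inequality and (18) then give

$$
\limsup_N\max_i\mathbb E\big[|\ell_i-\tilde\ell_i|(1+|\nu|)\big]\le Ce_M,\qquad\mathbb E\big[|\ell^g-\tilde\ell|(1+|Z|)\big]\le Ce_M .
$$

Use (14), with envelope $C_M(1+|\xi_i|+|x_i^w|)$, to replace $S_N$ by $\hat S$ in $\mathbb E[\tilde\ell_i\nu\mid\xi_i]$. The error is $o(1)$ in $L^1$, uniformly in $i$. Now $\mathbb E[\nu\mid\theta,\xi_i,w_i,Z_N]=s_NZ_N$, and the term containing $x_i^w$ averages to zero. What remains is $s_N\mathbb E[\tilde\ell Z\mid\xi]$, evaluated at $\xi=\xi_i$.

Substituting in (16) and letting $N\to\infty$, then $M\to\infty$, gives (10). The same argument without the factor $\nu$ gives $\mathbb E\,\ell_i\to\mathbb E\,\ell^g$ uniformly in $i$. By (15), the last term of $J_i$ in (6) is $O(1/N)$. ∎

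### 4.2 Exact signalling equilibria

We now show that nonzero solutions of (10) do occur as limits. Errors of random quantities are measured in $\|\cdot\|_2$.

**Theorem 2.**

*(a) For all large $N$, there is a Nash equilibrium with $\bar x^N=A_0\theta+O(N^{-1/2})$.*

*(b) Let $\rho\in[0,\infty)$, and suppose that $\kappa\Psi-1$ has opposite signs at two points $0<\lambda_1<\lambda_2$. For all large $N$, there are a symmetric linear Nash equilibrium and a number $\lambda_N\in(\lambda_1,\lambda_2)$ such that, up to errors $O(N^{-1/2})$,*

$$
\kappa_N\Psi(\lambda_N)=1,\qquad S_N=\lambda_N\theta+Z_N,\qquad\bar x^N=A_{\lambda_N}\theta+B_{\lambda_N}S_N .
$$

*These equilibria satisfy $\liminf_N\|\bar x^N-A_0\theta\|_2>0$. Such points $\lambda_1,\lambda_2$ exist whenever*

$$\Lambda(\tau)>c\,(1+\rho^2).$$

*Proof. Step 1: candidates.* Write $W_i=(w_i,w_i')$. For $\lambda\in\mathbb R$ and $\alpha\in L^2([0,t_1];\mathbb R^2)$, let every agent use

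$$
\eta_i(t)=\psi(t)\Big(\lambda\xi_i+\int_0^{t\wedge t_1}\alpha\cdot dW_i\Big).\tag{19}
$$

Then

$$S_N=Z_N+\frac\lambda N\sum_j\xi_j+\frac1N\sum_j\int_0^{t_1}\Big(\int_s^{t_1}\psi^2\Big)\alpha(s)\cdot dW_j(s).$$

Thus $S_N=\lambda\theta+Z_N+O(N^{-1/2})$, uniformly for bounded $(\lambda,\alpha)$. The part of the report that is new to agent $i$ is

$$
\check S_i=S_N-\mathbb E[S_N\mid\omega_i]=\lambda(\theta-\gamma\xi_i)+Z_N+O(N^{-1/2}).
$$

Its variance is at least $1/2$ for large $N$. On centred linear functionals of the inputs, $\Pi_i$ is the orthogonal projection onto the agent's own past inputs, plus the rank-one projection onto $\check S_i$ when $t\ge\tau$.

Let $(f_i)$ solve (7). Iterating (7) preserves linearity and symmetry. So $f_i$ is a nonanticipative linear functional of $\omega_i$ plus a deterministic multiple of $S_N$ that vanishes before $\tau$. We take this formula as the agent's rule for every value of the report. The coefficient of $S_N$ in $x_i$ is

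$$B^N=\mathbb E[x_i\check S_i]\big/\mathbb E\check S_i^2 .$$

*Step 2: a sufficient condition for equilibrium.* Fix these rules for all agents except $i$. Agent $i$ knows its own contribution to (5). Its filtration is therefore generated by its own inputs and, from $\tau$ on, by $S_N-N^{-1}\int\psi\eta_i$. This filtration does not depend on its strategy.

Every deviation of finite cost, linear or not, is thus a square integrable pair $(f_i,\eta_i)$ adapted to a fixed filtration. All states are affine in this pair, so (2) is convex and the first-order conditions are sufficient. This verification argument is standard; compare Babichenko (2026).

The condition for $f_i$ is (7). A variation $\zeta$ of $\eta_i$, with the process $f_i$ held fixed, moves $\bar x^N$ by $(1-1/N)B^NN^{-1}\int\psi\zeta$. The condition for $\eta_i$ is therefore

$$
\eta_i(t)=\psi(t)\,\mathbb E[X_i\mid\mathcal F^i_t],\qquad X_i=\kappa_N\Gamma(1-1/N)\,\langle x_i-\Gamma\bar x^N,B^N\rangle.\tag{20}
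$$

The projection of $X_i$ onto the agent's inputs up to $t_1$ has the form $\lambda^+\xi_i+\int_0^{t_1}\alpha^+\cdot dW_i$, with the same coefficients for all $i$. Comparing (19) and (20), every fixed point of $(\lambda,\alpha)\mapsto(\lambda^+,\alpha^+)$ gives a Nash equilibrium.

*Step 3: solving for $\alpha$.* The bounds of Lemma 1 do not depend on $(\lambda,\alpha)$. Hence there is a constant $R_0$ such that $|\alpha^+|\le R_0$ whenever $\mathbb E\check S_i^2\ge1/2$. Restrict to $|\lambda|\le\lambda_2$ and $|\alpha|\le R_0$, and take $N$ large.

Passing from $(\lambda,\alpha)$ to $(\tilde\lambda,\tilde\alpha)$ changes $S_N$ and $\check S_i$ by at most

$$d=C|\lambda-\tilde\lambda|+N^{-1/2}|\alpha-\tilde\alpha| .$$

The rank-one projection changes by at most $Cd$ in operator norm. By the contraction property, so does the solution of (7), and hence so do $B^N$ and $(\lambda^+,\alpha^+)$. For large $N$, the map $\alpha\mapsto\alpha^+$ is therefore a contraction of the ball $|\alpha|\le R_0$. Its fixed point $\alpha(\lambda)$ is continuous in $\lambda$.

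*Step 4: solving for $\lambda$.* Up to errors $O(N^{-1/2})$, Step 1 gives

- $\mathbb E[\theta\mid\mathcal F_t^i]=\gamma\xi_i$ and $\mathbb E[S_N\mid\mathcal F_t^i]=\gamma\lambda\xi_i$ for $t<\tau$;
- $\mathbb E[\theta\mid\mathcal F_t^i]=\gamma\pi\xi_i+\beta S_N$ for $t\ge\tau$.

The controls $F_1\xi_i+F_2S_N$ of Proposition 1 thus solve (7) up to $O(N^{-1/2})$. By contraction, to the same accuracy,

$$
x_i=A_\lambda\xi_i+x_i^w+B_\lambda S_N,\qquad\bar x^N=A_\lambda\theta+B_\lambda S_N,\qquad B^N=B_\lambda.\tag{21}
$$

Conditioning $X_i$ on $\xi_i$ and using (A.2) gives

$$\lambda^+=\kappa_N\lambda\Psi(\lambda)+O(N^{-1/2}).$$

Along $\alpha=\alpha(\lambda)$, the continuous function $\lambda^+-\lambda$ therefore changes sign on $[\lambda_1,\lambda_2]$. A zero $\lambda_N$ gives the required equilibrium.

The numbers $\lambda_N\Psi(\lambda_N)$ are bounded away from zero. By (A.1) and (A.2), so are the norms $|B_{\lambda_N}|$. Since $Z_N$ is independent of $\theta$, we get $\|\bar x^N-A_0\theta\|_2\ge|B_{\lambda_N}|-O(N^{-1/2})$. If $\kappa\Lambda(\tau)>1$, a sign change exists by Proposition 1. This proves (b).

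For (a), take $(\lambda,\alpha)=0$. The report is then independent of $\theta$ and of all $(\xi_j,w_j)$, so the solution of (7) ignores it. Hence $B^N=0$, condition (20) holds, and (21) applies with $\lambda=0$. ∎

**Remark 2** (periodic reports). Let $\delta_N=0$, and suppose that $\bar z^N(j\Delta t)$ is released at $(j+1)\Delta t$ for every $j$, with $2\Delta t<T$. This is the schedule of Rajabali et al. (2026). The equilibria of Theorem 2 for $t_1=\Delta t$ and $\tau=2\Delta t$ remain Nash equilibria.

Indeed, the other agents ignore the later reports and make no effort after $t_1$. Those reports tell a deviating agent nothing beyond the increments of the $w_j'$ after $t_1$. Iterating (7) shows that the equilibrium $x_j$ do not depend on these increments. Adding them to $\mathcal F^i_t$ changes neither (7) nor (20), so Step 2 still applies.

**Remark 3** (approximate equilibria). Let $\rho<\infty$ and take $\alpha=0$ with *any* $\lambda$. In Step 2, the gradient in $f_i$ vanishes and the gradient in $\eta_i$ is $O(1/N)$. The quadratic part of the cost is at least $\|\zeta\|_2^2/(N\kappa_N)$, so no deviation gains more than $O(1/N)$. Every linear code is thus a limit of $O(1/N)$-Nash equilibria, and the usual $\varepsilon$-Nash analysis cannot detect equation (10).

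### 4.3 Onset of the mean field equilibrium

Theorem 1 allows nonlinear codes. The next proposition, proved in Appendix B, excludes them in two regimes.

**Proposition 2.** *Fix $T$ and the coefficients in (1) and (2).*

*(a) For each $\gamma$ there is $c_1>0$, independent of $t_1,\tau,\rho$, such that $g=0$ is the only solution of (10) when $\kappa^2(T-\tau)<c_1$.*

*(b) There is $\gamma_0>0$, independent of $t_1,\tau,\rho$, with the following property for $\gamma\le\gamma_0$. If $\kappa\Lambda(\tau)\le1$, the only solution of (10) is $g=0$. Otherwise $\kappa\Psi=1$ has a unique positive root $\lambda^*$, and the solutions are $0$ and $\pm\lambda^*\theta$.*

We say that *the mean field limit holds* if $\|\bar x^N-A_0\theta\|_2\to0$ along every sequence of Nash equilibria with $N\to\infty$. We can now state the main result.

**Theorem 3.** *Under Assumption 1:*

*(a) For every $\gamma$, the mean field limit holds if $\rho>0$ and $\kappa^2(T-\tau)<c_1$. In particular, it holds if $\sqrt N\delta_N\to\infty$. It fails if $\Lambda(\tau)>c(1+\rho^2)$.*

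*(b) If $\gamma\le\gamma_0$ and $\rho>0$, the mean field limit holds if and only if*

$$
\Lambda(\tau)\le\frac{r'\sigma'^2}{b'^2}\,(1+\rho^2).\tag{22}
$$

*When (22) fails, the equilibrium laws of $(\theta,\bar x^N)$ have exactly two limit points, namely the laws of*

$$(\theta,\;A_0\theta)\qquad\text{and}\qquad\big(\theta,\;A_{\lambda^*}\theta+B_{\lambda^*}(\lambda^*\theta+Z)\big).$$

*Each is the limit of a sequence of Nash equilibria defined for all large $N$.*

*Proof.* Suppose that $\rho>0$ and that (10) has only the zero solution. By Theorem 1, $\bar x^N-A_0\theta\to0$ in probability. The moment bounds of Lemma 1 give convergence in mean square. Proposition 2 now yields the convergence claims, and Theorem 2(b) yields the failure claims.

In the last case, the codes $\pm\lambda^*\theta$ give the same law of $(\theta,m^g)$, because $A_\lambda$ is even in $\lambda$ and $B_\lambda$ is odd. Theorem 1 and Proposition 2(b) therefore leave only the two stated limit points. They differ because $B_{\lambda^*}\ne0$. Both are attained by Theorem 2, where $\lambda_N\to\lambda^*$ since the positive root is unique. ∎

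**Remark 4.** By Proposition 1, for fixed $t_1$ condition (22) holds exactly when the delay is at least a critical value, possibly zero. Delay and distortion both favour the mean field limit.

Multiplying $(q,r,h)$ by a common factor multiplies $\Lambda$ by that factor and leaves $c$ and $\rho$ unchanged. So, under Assumption 1, the mean field limit holds for all cost weights if and only if $\sqrt N\delta_N\to\infty$.

## 5. Performance Evaluation

The signalling effort costs each agent $O(1/N)$, whereas its effect on the mean is of order one. For crowd following with unit gain, this effect is beneficial.

**Proposition 3.** *If $\Gamma=1$, every nonzero solution $g$ of (10) satisfies $J^g<J^0$.*

*Proof.* On the controls with $f=\Pi f$, consider

$$
V(f)=\mathbb E|f|^2-\mathbb E\big|\phi_0\theta+\Phi\,\mathbb E[f\mid\theta,S]\big|^2 .
$$

This functional is strictly convex because $\|\Phi\|<1$, and its first-order condition is (8). So $f^g$ is its unique minimizer. Conditioning on $(\theta,S)$ gives $V(f^g)=\mathbb E\,\ell^g$.

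The control $f^0$ is also feasible, and $V(f^0)=\mathbb E\,\ell^0$. If $f^g=f^0$, then $\ell^g$ is a function of $(\theta,\xi)$ alone, and (10) forces $g=0$. ∎

Hence, for $\Gamma=1$ and large $N$, every agent strictly prefers the equilibria of Theorem 2(b) to those of Theorem 2(a).

## 6. An Explicit Example

Take $a=q=0$, $b=\Gamma=1$ and $r=h$. Only terminal values matter, so the operators on $\mathcal H$ are numbers. We have $\phi(T,s)=1/(1+T-s)$, and therefore

$$
\Phi\Phi^*=\frac T{1+T},\qquad D=T-\tau,\qquad A_0(T)=\frac1{1+(1-\gamma)T}.
$$

By (13) and Theorem 2, signalling equilibria exist for all large $N$ whenever

$$
T-\tau>\frac{c\,(1+\rho^2)}h\Big(T+\frac1{1-\gamma}\Big)^2 .
$$

For $\gamma\le\gamma_0$ and $\rho>0$, the mean field limit fails exactly in this range. In other words, signalling can be sustained when the report leaves agents enough time to act on it.

## 7. Conclusion

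A report that is useless in the mean field game can become a communication channel in every large finite population, even with monotone costs and nondegenerate individual noise. When the distortion is at least of order $N^{-1/2}$, the signalling equation constrains all limits of Nash equilibria. For weakly correlated initial states it determines them, and it gives the exact delay and distortion at which the mean field prediction is restored.

Theorem 1 and the convergence statements concern a single report with $\rho>0$, and we have not located the exact threshold for strongly correlated initial states. The construction also uses a reported coordinate whose mean is predictable in the MFG, so it makes no claim about the scalar game in which the tracked mean itself is reported. Describing all limits under repeated reports, and under reports produced by consensus on a network, remains open.

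## Appendices

### A. Proof of Proposition 1

Iterating (8) preserves linear functions, so $f=F_1\xi+F_2S$ and $m=A\theta+BS$. Substitution gives

$$
F_1=\Gamma\gamma\big(\mathbf 1_{[0,\tau)}\Phi^*(A+\lambda B)+\pi\mathbf 1_{[\tau,T]}\Phi^*A\big),\qquad F_2=\Gamma\mathbf 1_{[\tau,T]}\Phi^*(\beta A+B),
$$

with $A=\phi_0+\Phi F_1$ and $B=\Phi F_2$. Since $\lambda\beta=1-\pi$, these relations reduce to (11).

The operator inverted in (11) is the identity minus a compact operator. It is injective by uniqueness in (8), so it is invertible. Hence $A$ is continuous in $\pi$.

By (9), $|A+\lambda B|\le\|m\|_2\le C$. Moreover,

$$A+\lambda B=(I-\Gamma K_+)^{-1}(I-\pi\Gamma K_+)A,\qquad|\beta|\le\tfrac12,\qquad\|K_+\|\le C(T-\tau).$$

It follows that, uniformly in $\lambda,\gamma,\tau$,

$$
|A|+|\lambda B|+|F_2|\le C,\qquad|F_1|\le C\gamma,\qquad|B|+\|D\|\le C(T-\tau).\tag{A.1}
$$

The cost $\ell^g$ is a quadratic form in $(\xi,\theta,S)$, with

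$$
\partial_S\ell^g=2\langle f-\Gamma\Phi^*m,F_2\rangle-2\Gamma\langle A\xi+BS-\Gamma m,B\rangle .
$$

By (8), the first term has zero mean given $\xi$. Integration by parts in $Z$ therefore gives

$$
-\tfrac12\mathbb E[\ell^gZ\mid\xi]=\Gamma\big\langle(1-\Gamma\gamma)A+\gamma(1-\Gamma)\lambda B,\,B\big\rangle\,\xi=\lambda\Psi(\lambda)\,\xi.\tag{A.2}
$$

Conditioning on $\theta$ proves the formula for the right side of (10). By (A.1),

$$|\Psi(\lambda)|\le C\pi\,(T-\tau).\tag{A.3}$$

This gives the limits as $\lambda\to\infty$ and as $\tau\to T$.

The operator $K_+$ is norm continuous and nonincreasing in $\tau$. Since inversion reverses the order of positive operators, the same holds for $D=\Gamma^{-1}[(I-\Gamma K_+)^{-1}-I]$, for either sign of $\Gamma$. As $A_0$ does not depend on $\tau$, the function $\Lambda$ is continuous and nonincreasing.

For positivity, let $Y=\Phi^*A_0$. Since $D\ge K_+/2$, we have $\langle A_0,DA_0\rangle\ge\frac12\int_\tau^TY^2$. With $\hat a=a-b^2p/r$ and $\hat b=b/\sqrt r$, the continuous path $A_0=\phi_0+\Gamma\gamma\Phi Y$ satisfies

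$$
\dot A_0=\hat aA_0+\Gamma\gamma\hat bY,\qquad\dot Y=-\hat aY-\hat bqA_0,\qquad A_0(0)=1,\qquad Y(T)=\hat bhA_0(T).
$$

If $Y$ vanished on $[\tau,T]$, then $q+h>0$ would give $A_0(T)=Y(T)=0$. The solution would then vanish identically, contradicting $A_0(0)=1$. The same argument with $\gamma=0$ shows that $\langle\phi_0,D\phi_0\rangle>0$. ∎

### B. Proof of Proposition 2

Constants denoted by $C$ are independent of $g,\gamma,t_1,\tau,\rho$. Recall that $\kappa\le1/c$.

Let $O_\varrho$ be the operator that multiplies the $j$th Hermite coefficient by $\varrho^j$. The hypercontractivity theorem of Nelson (1973) states that $O_\varrho$ is a contraction from $L^{n_1}$ to $L^{n_2}$ of the standard Gaussian measure whenever $1<n_1\le n_2$ and $\varrho^2\le(n_1-1)/(n_2-1)$. After standardizing $\xi$, the map $G(\xi)\mapsto\mathbb E[G(\xi)\mid\theta]$ is $O_{\sqrt\gamma}$.

*Step 1: bounds uniform in $\gamma$.* The variable $\xi$ is large when $\gamma$ is small, so we first remove it from (10). Let $\theta'$ be a conditionally independent copy of $\theta$ given $\xi$. Then $\mathbb E[\xi\mid\theta,\theta']=(\theta+\theta')/(1+\gamma)$. For a function $U$ of $(\theta,Z)$, this gives

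$$(1+\gamma)\,\mathcal P[\xi U]=\theta\,\mathcal PU+\mathcal P[\theta U].$$

Writing $(f,m)=(f^g,m^g)$, we obtain

$$
\mathcal P[\ell^gZ]=\mathcal PX+\theta\,\mathcal PU,\tag{B.1}
$$

where

$$
U=-\frac{2\Gamma}{1+\gamma}\langle\phi_0,m\rangle Z,\qquad X=\big(|f|^2-2\Gamma\langle\Phi f,m\rangle+\Gamma^2|m|^2\big)Z+\theta U .
$$

By (9), every solution of (10) thus satisfies $\|g\|_n\le C_n$ for all $n$.

*Step 2: comparison with a linear code.* Let $g$ solve (10), and centre the signal so that $S=g(\theta)-\mathbb Eg+Z$. For $\lambda\in\mathbb R$, put $k=g-\mathbb Eg-\lambda\theta$. Using the coefficients of the code $\lambda\theta$ and the actual signal $S$, define

$$\tilde f=F_1\xi+F_2S,\qquad\tilde m=A_\lambda\theta+B_\lambda S .$$

The second equation of (8) holds exactly for this pair. The error in the first is

$$
\Gamma\mathbf 1_{[0,\tau)}\Phi^*B_\lambda\,\mathbb E[k\mid\xi]+\Gamma\mathbf 1_{[\tau,T]}\Phi^*A_\lambda\,\big(\mathbb E[\theta\mid\xi,S]-\gamma\pi\xi-\beta S\big).
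$$

The law of $(\theta,\xi,S)$ has relative entropy $\frac12\|k\|_2^2$ with respect to its law under the code $\lambda\theta$. By the chain rule, this bounds the expected relative entropy of the posterior of $\theta$ with respect to $\mathcal N(\gamma\pi\xi+\beta S,(1-\gamma)\pi)$.

If a law has relative entropy $H$ with respect to $\mathcal N(\mu,v)$, its mean is within $\sqrt{2vH}$ of $\mu$. This follows from the entropy inequality applied to linear functions. Hence

$$\|\mathbb E[\theta\mid\xi,S]-\gamma\pi\xi-\beta S\|_2\le\|k\|_2 .$$

By (A.1) and the contraction property of (8),

$$
\|f-\tilde f\|_2+\|m-\tilde m\|_2\le C\sqrt{T-\tau}\,\|k\|_2 .
$$

Define $\tilde\ell,\tilde X,\tilde U$ from $(\tilde f,\tilde m)$, so that (B.1) holds for them too. All moments of $\tilde f$ and $\tilde m$ are uniformly bounded, by (A.1), Step 1 and $\|\xi\|_n=O(\gamma^{-1/2})$. For $1<n<2$, Hölder's inequality gives

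$$
\|X-\tilde X\|_n+\|U-\tilde U\|_n\le C_n\sqrt{T-\tau}\,\|k\|_2.\tag{B.2}
$$

*Step 3: proof of (a).* Take $\lambda=0$. Then $\tilde\ell$ does not involve $Z$, so $\mathcal P[\tilde\ell Z]=0$. By hypercontractivity, $\mathcal P$ is a contraction from $L^{1+\sqrt\gamma}$ to $L^{1+1/\sqrt\gamma}$. The first exponent is below two and the second is above two. Thus (10), (B.1), (B.2) and Hölder's inequality give

$$
\|g\|_2\le C(\gamma)\,\kappa\sqrt{T-\tau}\,\|g-\mathbb Eg\|_2 .
$$

This forces $g=0$ when $\kappa^2(T-\tau)<C(\gamma)^{-2}$.

*Step 4: all solutions are linear for small $\gamma$.* Take $\lambda=\mathbb E[\theta g(\theta)]$. Then $k=Qg$, where $Q$ is the orthogonal projection onto Hermite degrees at least two.

For $\gamma\le1/6$, write $O_{\sqrt\gamma}=O_{1/\sqrt3}\,O_{\sqrt{6\gamma}}\,O_{1/\sqrt2}$. The right factor is a contraction from $L^{3/2}$ to $L^2$, and the left factor is a contraction from $L^2$ to $L^4$. The middle factor has norm $\sqrt{6\gamma}$ on centred functions in $L^2$. So, for any random variable $G\in L^{3/2}$,

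$$\|\mathcal PG-\mathbb EG\|_4\le\sqrt{6\gamma}\,\|G\|_{3/2}.$$

Since $Q$ annihilates both $1$ and $\theta$, it follows that

$$
\|Q\mathcal PG\|_2+\|Q(\theta\,\mathcal PG)\|_2\le C\sqrt\gamma\,\|G\|_{3/2}.\tag{B.3}
$$

The cost $\tilde\ell$ is a quadratic form in $(\xi,\theta,S)$. Integration by parts shows that $\mathcal P[\tilde\ell Z]$ is a multiple of $\theta$ plus $(\partial_S^2\tilde\ell)\,\mathcal Pk$. The coefficient $\partial_S^2\tilde\ell=2|F_2|^2+2(\Gamma^2-2\Gamma)|B_\lambda|^2$ is bounded by (A.1), and $\|\mathcal Pk\|_2\le\gamma^2\|k\|_2$.

Apply $Q$ to (10) and use (B.1)–(B.3). We obtain

$$\|k\|_2\le C\sqrt\gamma\,\|k\|_2 .$$

For small $\gamma$ this forces $k=0$. Proposition 1 then shows that $\mathbb Eg=0$ and $\lambda=\kappa\lambda\Psi(\lambda)$.

*Step 5: counting the roots.* By (A.3), there is $\tau_0\in(0,T)$, independent of $\gamma$, such that $\Psi<c$ for all $\lambda$ when $\tau\ge\tau_0$. In that range $\kappa\Lambda(\tau)<1$, and $\kappa\Psi=1$ has no root.

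For $\tau\le\tau_0$, Appendix A bounds $\langle\phi_0,D\phi_0\rangle$ below by its positive value at $\tau_0$. By (11), $A_\lambda=\phi_0+O(\gamma)$ and $\partial_\pi A_\lambda=O(\gamma)$, uniformly in $\pi$ and $\tau$. Hence (12) gives

$$\partial_\pi\Psi=\Gamma^2\langle\phi_0,D\phi_0\rangle+O(\gamma),$$

which is positive for small $\gamma$. As $\lambda$ runs from $0$ to $\infty$, the function $\Psi$ therefore decreases strictly from $\Lambda(\tau)$ to $0$. This proves (b). ∎
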